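# Extracting the Minimizer from Finitely Many Samples of an Extremum Seeking Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metsch et al. extract the minimizer of a quadratic objective from four samples of an extremum seeking (ES) loop with an idealized high-pass filter. Their error is $\mathcal O(\epsilon^2)$ in the dither amplitude $\epsilon$. We remove the error, the idealization and the restriction to quadratics. For the noise-free scalar loop and a polynomial objective of degree at most $p$, we recover the derivative of the objective exactly from $p+2$ samples of the integrator state. The samples lie in a suitable quarter period, and the corresponding plant inputs must be strictly monotone. No parameter has to be small. In general $p+1$ such samples do not suffice, while $2p+3$ suffice without monotonicity. For smooth, locally strongly convex objectives, the scheme turns a small loop error $R$ into $\mathcal O(R^p)$. For well-spaced samples and small bounded noise, we prove an error bound that is sharp up to a constant when the minimizer is well separated from the visited inputs.

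## I. Introduction

Extremum seeking steers a plant towards an optimal operating point by correlating its output with a sinusoidal dither (see [2]). A small dither gives an accurate limit but a long transient. Most remedies change the loop. Finite-time practical stability is obtained in [3]. Unbiased exponential and prescribed-time convergence is achieved with time-varying gains in [4], and a prescribed-time design based on delays is given in [5]. Ref. [6] combines vanishing gains with Polyak–Ruppert averaging, and [7] uses high-order Lie brackets. If the plant output is recorded, one can also fit a polynomial to input–output pairs (see e.g. [8]).

Metsch, Neuhauser, Jouffroy, Laleg-Kirati and Reger [1] leave the classical loop unchanged and read only its integrator state. Their Proposition III.1 recovers the minimizer of a quadratic up to $\mathcal O(\epsilon^2)$ from four samples spread over three periods. The derivation replaces the high-pass filter by subtraction of the optimal value and discards a term of order $\epsilon^2$. They ask for general statements, formal proofs and a multidimensional version. We know of no later sharpening of their result. General identifiability theory shows that $2r+1$ generic experiments separate all distinguishable members of an analytic family with $r$ parameters [9]; see [10] for generic local results. It gives neither an extraction law nor error bounds outside the family.

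Our main result, Proposition III.2, is an interpolation theorem for the loop with its actual filter. On a suitable quarter period, any $p+2$ strictly monotone plant inputs are produced by a polynomial objective of degree at most $p$, which is unique up to a constant. For noise-free data, its derivative agrees with that of the true objective at $p$ points. In the setting of [1], four samples therefore give the exact minimizer, for every $\epsilon$ and within a quarter period.

The proof rests on a change of variables that makes the loop a cooperative system on this quarter period. The other tools are classical: zero counting in the manner of Pólya [11], the passage from uniqueness to existence in nonlinear interpolation (see [12]), continuation methods (see [13]) and the two-point argument of optimal recovery (see [14]).

Section II fixes the setting. Section III treats first the idealized loop, then the actual filter, noise and several variables. Section IV evaluates the bounds in two regimes, and Section V lists open questions. Technical proofs are collected in the appendix.

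## II. Preliminaries

### A. Problem formulation

Let $f\in C^1(\mathbb R)$ have a local minimum at $L$. Put $s(t):=\sin(\omega t)$ and $T:=2\pi/\omega$. The loop in Fig. 1 of [1] is

$$u=x+\epsilon s,\qquad e=f(u)+\nu-\eta,\qquad \dot x=-se,\qquad \dot\eta=he.\tag{1}$$

Here $u$ is the plant input, $\eta$ is the state of the high-pass filter, and $\nu$ is bounded measurable noise. We know $\epsilon,\omega>0$, $h\ge0$ and finitely many samples of $x$. We do not know $f$, $\eta$ or $e$. Solutions of (1) can escape in finite time, so all statements concern solutions that exist from the first to the last sampling time.

By the *basic model* we mean the case

$$f(z)=a+b(z-L)^2,\qquad b>0,\qquad h=0,\qquad \eta\equiv a.$$

For $\nu\equiv0$ this is Equation (7) of [1].

We write $\mathcal P_p$ for the real polynomials of degree at most $p$, equipped with a fixed norm. Throughout, $p\ge2$.

### B. Accelerated convergence

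With $x_n:=x(t+nT)$, the scheme of [1] computes

$$g:=\frac{(x_0-x_1)(x_2-x_3)}{(x_1-x_2)(x_0-x_3)},\qquad \theta:=\frac{1-g-\sqrt{(1-g)^2-4g^2}}{2g},$$

and returns

$$\ell(t):=\frac{(x_0-x_1)x_2+\theta x_0(x_2-x_1)}{x_0-(1+\theta)x_1+\theta x_2}.\tag{2}$$

Like Richardson extrapolation, it fits an approximate model to the samples and reads off the limit of that model. In Subsection III-B, the fitted model will be the loop itself.

## III. Theory

### A. Basic model

The error of (2) really is of order $\epsilon^2$, but it can be cancelled in closed form.

**Proposition III.1.** *Consider the basic model with $\nu\equiv0$. There is $\epsilon_0=\epsilon_0(b,\omega)>0$ such that, for $\epsilon<\epsilon_0$, every solution on $[t,t+\frac72T]$ with $x(t+T)\neq x(t)$ satisfies*

$$L=\tfrac12\big(\ell(t)+\ell(t+T/2)\big)\tag{3}$$

*and*

$$\ell(t)=L+\frac{b\epsilon^2}{\omega}\Big(\cos\omega t-\frac13\cos^3\omega t\Big)+\mathcal O(\epsilon^3).\tag{4}$$

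*Proof.* The function $y:=x-L$ solves $\dot y=-bs(y+\epsilon s)^2$. This equation is invariant under $y\mapsto-y(\cdot+T/2)$. The map $(y(0),\epsilon)\mapsto y(0)+y(T/2)$ vanishes at $(0,0)$, where its derivative in $y(0)$ equals $2$. The implicit function theorem thus gives a solution $y_*$, smooth in $\epsilon$, with

$$y_*(\cdot+T/2)=-y_*.$$

Write $y_*=\epsilon y_1+\epsilon^2y_2+\mathcal O(\epsilon^3)$. Then $\dot y_1=0$, so $y_1=0$ by the symmetry. Next, $\dot y_2=-bs^3$, so $y_2=\frac b\omega(\cos\omega t-\frac13\cos^3\omega t)$. For small $\epsilon>0$ we also have

$$\vartheta:=\exp\Big(-2b\int_0^Ts(y_*+\epsilon s)\Big)=e^{-\epsilon bT+\mathcal O(\epsilon^2)}\in(0,1).$$

We now use the reciprocal substitution of [1], centred at $y_*$ instead of $0$. Since $x(t+T)\ne x(t)$, the solutions $y$ and $y_*$ never meet. The function $\zeta:=1/(y-y_*)$ solves

$$\dot\zeta=2bs(y_*+\epsilon s)\zeta+bs.$$

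Hence $\zeta(\cdot+T)-\zeta$ is a nonzero solution of the homogeneous equation. With $\zeta_n:=\zeta(t+nT)$, this gives

$$\zeta_{n+1}-\zeta_n=\vartheta(\zeta_{n+2}-\zeta_{n+1})\neq0,\qquad n=0,1.$$

Put $x_*:=L+y_*(t)$, so that $x_n=x_*+1/\zeta_n$. The cross ratio $g$ is unchanged when each $x_n$ is replaced by $\zeta_n$. Therefore $g=\vartheta/(1+\vartheta+\vartheta^2)$, and $\theta=\vartheta$. The relation for $n=0$ becomes

$$(x_0-x_1)(x_2-x_*)=\theta(x_1-x_2)(x_0-x_*).$$

If the denominator of (2) vanished, this would force $x_2=x_0$, although $\zeta_n$ is strictly monotone. We may therefore solve for $x_*$ and obtain $\ell(t)=L+y_*(t)$, which is (4). The same argument applies at $t+T/2$, and the symmetry of $y_*$ gives (3). ∎

### B. Including the filter and general objectives

A *window* is an interval $[T/4,T/2)+jT/2$ with $j\in\mathbb N_0$. Fix times $t_0<\dots<t_{p+1}$ in one window and put

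$$J:=[t_0,t_{p+1}],\qquad u_i:=x(t_i)+\epsilon s(t_i),\qquad I:=u(J).$$

We call the samples *monotone* if the sequence $(u_i)$ is strictly monotone. This can be checked from the data.

**Proposition III.2 (main result).** *Let $\epsilon,\omega>0$ and $h\geq0$ be arbitrary.*

1. *For every strictly monotone sequence $u_0,\dots,u_{p+1}$ there is $\hat f\in\mathcal P_p$, unique up to an additive constant, such that the noise-free loop with objective $\hat f$ has a solution on $J$ with plant inputs $u_i$ at the times $t_i$.*
2. *If these values come from a noise-free solution with objective $f\in C^1(\mathbb R)$, then $\hat f'=f'$ at $p$ distinct points of $I$. In particular, $\hat f'\equiv f'$ if $f\in\mathcal P_p$.*
3. *In the noise-free basic model, samples in one window are always monotone. For any noise-free solution of (1) and any $2p+3$ samples in one window, the first $p+2$ or the last $p+2$ are monotone.*

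*Proof. Step 1: Normal form.* The loop is $T$-periodic, and it keeps its form when $x$, $\eta$, $\nu$, $f$ are replaced by $-x(\cdot+T/2)$, $\eta(\cdot+T/2)$, $\nu(\cdot+T/2)$, $f(-\,\cdot)$. We may thus assume $J\subset[T/4,T/2)$, where $s>0$ and $\dot s\le0$. Put

$$k:=\frac hs,\qquad \gamma:=\frac{\omega^2}{s^2}-\frac{h\dot s}{s},\qquad q:=\eta+ku+\epsilon\frac{\dot s}{s}.$$

Since $\frac d{dt}(\dot s/s)=-\omega^2/s^2$, the loop (1) is equivalent to

$$\dot u=s\big(q-f(u)-\nu\big)-hu,\qquad \dot q=\dot k\,u-\epsilon\gamma.\tag{5}$$

In analyzing (5), we only use that the coefficients are smooth and satisfy

$$0<s\le1,\qquad k=h/s,\qquad \dot k\ge0,\qquad\gamma>0,\qquad\epsilon\ge0.$$

Reversing time and changing the signs of $q,f,\nu,h$ preserves (5) and these properties. It therefore suffices to prove parts 1 and 2 for decreasing samples. By subtracting one constant from both $f$ and $q$, we always normalize $q(t_0)=0$.

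*Step 2: Comparison.* Let $(u,q)$ and $(\tilde u,\tilde q)$ be noise-free solutions for $C^1$ objectives $f$ and $\tilde f$, with the same decreasing samples. Then $w:=u-\tilde u$ and $\rho:=q-\tilde q$ satisfy

$$\dot w=s\big(\rho-D(u)\big)-\kappa w,\qquad\dot\rho=\dot k\,w,\qquad w(t_0)=\rho(t_0)=0,\tag{6}$$

where $D:=f-\tilde f$ and $\kappa:=h+s\int_0^1\tilde f'(\tilde u+\lambda w)\,d\lambda$. By Lemma A.2, $D'$ has $p$ distinct zeros in $I$. This proves part 2. If $D\in\mathcal P_p$, then $D$ must be constant, and Lemma A.2 gives $D=0$. This proves uniqueness in part 1.

*Step 3: Existence.* For $P\in\mathcal P_p$, let $(u_P,q_P)$ be the noise-free solution of (5) with objective $P$ and value $(u_0,0)$ at $t_0$. Define

$$\Phi(P):=\big(u_P(t_1),\dots,u_P(t_{p+1})\big),\qquad\mathcal D:=\{\mathbf z\in\mathbb R^{p+1}:u_0>z_1>\dots>z_{p+1}\}.$$

Let $\Omega$ be the open set of all $P$ for which $u_P$ exists on $J$ and $\Phi(P)\in\mathcal D$. The map $\Phi:\Omega\to\mathcal D$ is smooth, and it is injective by Step 2. We show that it is a diffeomorphism.

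First, $\Omega$ contains the constant $P_0:=1-k(t_0)u_0$. Indeed, (5) is then linear and $\dot u(t_0)=-s(t_0)<0$. So $\dot u<0$ on $J$ by Lemma A.1(a).

Second, the derivative $(w,\rho)$ of $(u_P,q_P)$ in a direction $D\in\mathcal P_p$ solves (6) with $u=u_P$ and $\kappa=h+sP'(u_P)$. If $\Phi'(P)D=0$, then $D=0$ as in Step 2. Since $\dim\mathcal P_p=p+1$, the derivative $\Phi'(P)$ is invertible. Thus $\Phi(\Omega)$ is open.

Third, suppose $P_j\in\Omega$ and $\Phi(P_j)\to\mathbf z\in\mathcal D$. By Lemma A.1(b), the functions $u_{P_j}$ are uniformly bounded on $J$. By (5), so are $q_{P_j}$ and $\dot u_{P_j}+sP_j(u_{P_j})$. Lemma A.3 shows that the $P_j$ are bounded. By the Arzelà–Ascoli theorem, a subsequence of $(P_j,u_{P_j},q_{P_j})$ converges to a polynomial and a corresponding solution on $J$ with samples $\mathbf z$. Thus $\Phi(\Omega)$ is closed in $\mathcal D$.

As $\mathcal D$ is convex, $\Phi(\Omega)=\mathcal D$. This completes part 1.

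*Step 4: Monotonicity.* In the basic model, $\dot u=-bs(u-L)^2+\epsilon\dot s<0$ on $(T/4,T/2)$. In general, consider the middle one of the $2p+3$ times. If $\dot u\ge0$ there, Lemma A.1(a) gives $\dot u>0$ at all earlier times. Otherwise it gives $\dot u<0$ at all later times. ∎

The proof also provides a way to compute $\hat f$ without an initial guess. For decreasing data $\mathbf z=(u_1,\dots,u_{p+1})$, solve the continuation equation

$$\frac{dP}{d\lambda}=\Phi'(P)^{-1}\big(\mathbf z-\Phi(P_0)\big),\qquad P(0)=P_0.\tag{7}$$

Its solution is $P(\lambda)=\Phi^{-1}\big((1-\lambda)\Phi(P_0)+\lambda\mathbf z\big)$. It exists on $[0,1]$, and $P(1)$ is the fit $\hat f$. Increasing data are handled by the time reversal of Step 1.

Our *extraction law* returns a critical point $\hat L$ of $\hat f$ nearest to $u_0$. For a quadratic objective, four monotone noise-free samples give $\hat L=L$, whatever the filter state.

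To treat non-polynomial objectives, put

$$R:=\max_{z\in I}|z-L|,\qquad U:=[L-3R,L+3R].$$

We use the following assumption.

**(S)** *On $U$, the objective is of class $C^p$, $f''\ge\mu>0$, and $f^{(p)}$ is Lipschitz with constant $M$.*

**Corollary III.3.** *Let $\nu\equiv0$ and let the samples be monotone. Assume (S) and $2M(4R)^{p-1}\le\mu\,(p-1)!$. Then*

$$|\hat L-L|\le\frac{2M}{p!\,\mu}R^p.$$

*Proof.* We use the usual interpolation remainder estimate: if $\phi$ has $n$ distinct zeros $\xi_i$ and $\phi^{(n-1)}$ is $M$-Lipschitz, then $|\phi(z)|\le\frac M{n!}\prod_i|z-\xi_i|$.

By Proposition III.2 and Rolle's theorem, $f'-\hat f'$ has $p$ zeros in $I$ and $f''-\hat f''$ has $p-1$. Hence $|\hat f'(L)|\le MR^p/p!$, and $|f''-\hat f''|\le M(4R)^{p-1}/(p-1)!$ on $U$. In particular,

$$\hat f''\ge\mu/2\ \text{ on }U,\qquad|\hat f'(L)|\le\mu R/2.\tag{8}$$

By (8), $\hat f'$ has exactly one zero in $U$, at distance at most $2|\hat f'(L)|/\mu\le R$ from $L$. This zero is within $2R$ of $u_0$, whereas every point outside $U$ is farther away. It is therefore $\hat L$, and

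$$|\hat L-L|\le2|\hat f'(L)|/\mu.\tag{9}$$

The claim follows. ∎

### C. Including noise

Part 1 of Proposition III.2 defines $\hat f$ for all monotone data, so the scheme applies to noisy samples as well. Let $\Delta$ be the length of $I$. For a noise level $N\ge0$, put

$$\mathcal E:=\frac{NR^{p-1}}{\Delta^p}+MR^p.$$

**Proposition III.4.** *Let $K\ge1$. There are $c,C>0$, depending only on $K,p,\omega,h$ and the position of the sampling times in their window, with the following property. Assume (S) and $|\nu|\le N$, and let the samples be monotone with*

$$|u_i-u_{i-1}|\ge\max(\Delta,\epsilon)/K,\qquad i=1,\dots,p+1.\tag{10}$$

*If $\mathcal E\le c\min(1,\mu R)$, then $|\hat L-L|\le C\mathcal E/\mu$.*

The proof is given in Appendix B. We next show that the number of samples and the size of the error are sharp.

**Proposition III.5.**

1. *Let $f\in\mathcal P_p$. Take $p+1$ monotone samples of a noise-free solution in one window, and suppose $u\ne L$ from the first to the last of them. Then there are $\tilde f\in\mathcal P_p$, arbitrarily close to $f$ and with $\tilde f'(L)\ne0$, whose noise-free loops have solutions with the same samples.*
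2. *There are $c_1,c_2>0$, depending only on $p$, with the following property. Take a noise-free solution on $J$ for $f(z)=a+b(z-L)^2$, $b>0$. Let $N,M\ge0$ satisfy $\mathcal E\le c_1bR$, and suppose $R\ge2\Delta$ or $M=0$. Then some objective $\tilde f$ and some noise $|\nu|\le N$ produce the same $x$, $\eta$ and measured output on all of $J$. Moreover, $\tilde f$ satisfies (S), with $\mu=b$, around a local minimizer $\tilde L$ with $|\tilde L-L|\ge c_2\mathcal E/b$.*

*Proof.* 1. We may assume that the samples, taken at $t_0<\dots<t_p$, decrease. Insert one more time in $(t_{p-1},t_p)$. By Lemma A.1(b), the $p+2$ samples still decrease. Perturb the new value slightly and apply $\Phi^{-1}$. This gives a normalized $\tilde f\neq f$, close to $f$, with the original $p+1$ samples.

By (6) and Lemma A.2, $f'-\tilde f'$ has $p-1$ zeros in $u([t_0,t_p])$. If it also vanished at $L$, then $f-\tilde f$ would be constant, hence zero by the same lemma. So $\tilde f'(L)\neq0$.

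2. Note that $\Delta>0$ by Lemma A.1(a). Let $z_*$ be an endpoint of $I$ with $|z_*-L|=R$. Put $\tilde f:=f+\varphi$ and $\nu:=-\varphi(u)$, where

$$\varphi(z):=\pm N\Big(\frac{z-z_*}{\Delta}\Big)^p\pm\frac{M}{(p+1)!}\operatorname{dist}(z,I)^{p+1}.$$

Choose the signs so that both terms have nonnegative derivative at $L$. Then $|\nu|\le N$ and $\tilde f(u)+\nu=f(u)$ on $J$, and $\tilde f^{(p)}$ is $M$-Lipschitz. Since $R-\Delta\le\operatorname{dist}(L,I)\le R$, we have

$$\frac{\mathcal E}{2^pp!}\le\tilde f'(L)\le p\,\mathcal E.$$

On $[L-7R,L+7R]$ we have $|\varphi''|\le C_p\mathcal E/R$, with $C_p$ depending only on $p$. For small $c_1$ it follows that $b\le\tilde f''\le3b$ there. Hence $\tilde f'$ has a zero $\tilde L$ with

$$\frac{\mathcal E}{3\cdot2^pp!\,b}\le|\tilde L-L|\le\frac{p\,\mathcal E}b\le R.$$

The interval $U$ belonging to $\tilde L$ lies in $[L-7R,L+7R]$, so (S) holds. ∎

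In part 2, any method errs by at least $c_2\mathcal E/(2b)$ for one of the two objectives, even if it records every signal on $J$. Where both propositions apply, $p+2$ samples of $x$ therefore match the worst-case accuracy of that complete record up to a constant.

### D. Including several variables

Let $x\in\mathbb R^d$ and $n:=\binom{d+p-1}{p}$. Choose $\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^d$ such that no nonzero homogeneous polynomial of degree $p$ vanishes at all of them. Such vectors exist because point evaluations span the dual of this $n$-dimensional space. For $p=2$, the standard unit vectors and their pairwise sums will do.

During the $j$-th period we dither along $\mathbf v_j$. That is, we use (1) with $u=x+\epsilon s\mathbf v_j$ and $\dot x=-se\,\mathbf v_j$.

**Corollary III.6.** *Let $\nu\equiv0$ and let $f$ be a polynomial on $\mathbb R^d$ of degree at most $p$. For any solution of this loop on $[0,nT]$, taking $2p+3$ samples of $x$ in one window of each period determines $\nabla f$ exactly.*

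*Proof.* Let $x^{(j)}$ be a sample from the $j$-th period. During this period the loop is the scalar loop for $f_j(z):=f(x^{(j)}+z\mathbf v_j)$. Proposition III.2 gives $f_j'$, and hence linear equations for the coefficients of $f$.

The difference of two solutions of these equations is constant on each of the $n$ lines. If it had degree $m\geq1$, its leading homogeneous part would vanish at every $\mathbf v_j$. Multiplying that part by the $(p-m)$-th power of a coordinate would contradict the choice of the $\mathbf v_j$. ∎

## IV. Examples

We evaluate Proposition III.4 in two regimes, with fixed sampling times in $(T/4,T/2)$.

### A. Basic model with noise

Let $p=2$, so that $M=0$. Suppose that $0<R_0\le|u-L|\le R_1$ on $J$, that $\epsilon\le1$ and that $N\le bR_0^2/2$. Then

$$-\dot u=s\big(b(u-L)^2+\nu\big)-\epsilon\dot s$$

lies between two positive constants independent of $\epsilon$. So $\Delta$ is of order one, and (10) holds with a fixed $K$. For small $N$, the error is $\mathcal O(N)$ uniformly in $\epsilon$. In particular, noise of size $N=\epsilon$ is tolerated during the transient when $\epsilon$ is small. At this noise level, [1] reports that the scheme (2) breaks down in simulations.

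### B. Small filter output

Suppose that $|e|\le\frac12\epsilon\omega|\cot\omega t_0|$ on $J$. Then $-\dot u=s(e+\epsilon\omega|\cot\omega t|)$ lies between two positive multiples of $\epsilon$. The samples are monotone, $\Delta$ is of order $\epsilon$, and (10) holds with a fixed $K$.

Assume in addition that (S) holds with fixed $\mu$ and $M$, and that $x-L=\mathcal O(\epsilon)$ on $J$. If $\epsilon$ and $N/\epsilon^2$ are sufficiently small, then

$$\hat L-L=\mathcal O(\epsilon^p+N/\epsilon).$$

For a smooth objective and no noise, each additional sample thus gains one power of $\epsilon$.

## V. Summary and outlook

On suitable quarter periods, fitting the classical ES loop to monotone noise-free samples of its state amounts to polynomial interpolation of $f'$. This gives exact extraction for polynomial objectives from the smallest number of samples that suffices in general within a window. It also gives arbitrarily high order for smooth, locally strongly convex objectives, and the fit is stable under small noise when the samples are well spaced.

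The general law is computed through (7). We have the closed form (3) only for the basic model with small $\epsilon$, and we have not tested either law numerically. The constants in Proposition III.4 are not explicit, and the best placement of the sampling times is open. Our multidimensional result uses one dither direction at a time. Simultaneous dither frequencies, drifting minimizers and plant dynamics remain to be treated.

## Appendix

### A. Calculus Lemmata

The coefficients of (5) are assumed to have the properties listed in Step 1 of the proof of Proposition III.2.

**Lemma A.1.** *Let $(u,q)$ solve (5) on a compact interval $J$ with left endpoint $t_0$, where $\nu\equiv0$ and $f\in C^1(\mathbb R)$. Put $v:=\dot u/s$.*

*(a) The function $v(t)\exp\int_{t_0}^t(sf'(u)+h)$ is nonincreasing. It is strictly decreasing if $\epsilon>0$.*

*(b) If $u(t_0)>u(t_1)$, then $u\ge u(t_1)$ on $[t_0,t_1]$, $\dot u<0$ from $t_1$ on, and $\dot u\le\epsilon\int_J\gamma$ on $J$.*

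*Proof.* We have $v=q-f(u)-ku$. Hence $\dot v=-(sf'(u)+h)v-\epsilon\gamma$, which gives (a). In particular, once $\dot u$ is negative it stays negative. This implies the first two claims in (b).

For the third, let $v(\alpha)>0$. Then $v>0$ on $[t_0,\alpha]$, so $\alpha<t_1$ and $\xi:=u(\alpha)\ge u(t_0)>u(t_1)$. Let $\beta\in(\alpha,t_1)$ be the first time at which $u$ returns to $\xi$. Then $u\geq\xi$ on $[\alpha,\beta]$ and $v(\beta)\le0$. Therefore

$$-v(\alpha)\ge v(\beta)-v(\alpha)=\int_\alpha^\beta\big(\dot k\,(u-\xi)-\epsilon\gamma\big)\ge-\epsilon\int_J\gamma.$$

Since $s\le1$, the claim follows. ∎

**Lemma A.2.** *Let $n\geq1$ and $t_0<\dots<t_n$, and let $u$ be as in Lemma A.1(b) on $[t_0,t_n]$. Let $D\in C^1(\mathbb R)$ and let $\kappa$ be continuous. Suppose that $(w,\rho)$ solves (6) and that $w(t_i)=0$ for all $i$. Then $D'$ has at least $n-1$ distinct zeros in $u([t_0,t_n])$. If $D$ is constant, then $D=0$.*

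*Proof.* Let $r$ solve

$$\dot r=\dot k+(\kappa-sr)r,\qquad r(t_0)=0.$$

Variation of constants and $\dot k\ge0$ give $r\ge0$. Since $\dot r\le\dot k+\kappa r$, the solution exists on $[t_0,t_n]$. Put $G:=D(u)$ and $V:=\rho-rw$. Then (6) becomes

$$\dot w=s(V-G)+(sr-\kappa)w,\qquad\dot V=sr\,(G-V).$$

Rolle's theorem, applied to $w\exp\int(\kappa-sr)$, gives times $\tau_i\in(t_{i-1},t_i)$ with $V(\tau_i)=G(\tau_i)$ for $i=1,\dots,n$.

Let $1\le i\le n-1$ and $G_*:=G(\tau_{i+1})$. We claim that $G(\sigma_i)=G_*$ for some $\sigma_i\in[\tau_i,\tau_{i+1})$. Otherwise $G-G_*$ has a strict sign on this interval, say positive. Then $V(\tau_i)>G_*$ and

$$\frac d{dt}(V-G_*)+sr(V-G_*)=sr(G-G_*)\ge0.$$

This gives $V(\tau_{i+1})>G_*$, a contradiction.

Since $\tau_2>t_1$ when $n\ge2$, Lemma A.1(b) yields

$$u(\sigma_1)>u(\tau_2)\ge u(\sigma_2)>u(\tau_3)\ge\dots>u(\tau_n).$$

The $n-1$ open intervals $(u(\tau_{i+1}),u(\sigma_i))$ are disjoint, and $D$ takes equal values at the two ends of each. So each contains a zero of $D'$.

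If $D$ is constant, then $V-D$ solves a homogeneous linear equation and vanishes at $\tau_1$. Hence $D=V(t_0)=0$. ∎

**Lemma A.3.** *Let $J=[t_0,t_{p+1}]$ and $B\ge1$. There is a constant $C$ such that $\|P\|\le C$ whenever $P\in\mathcal P_p$ and some absolutely continuous $u:J\to\mathbb R$ satisfies*

$$|u|\le B,\qquad|\dot u+sP(u)|\le B\ \text{ a.e.},\qquad u(t_{i-1})-u(t_i)\ge1/B\quad(1\le i\le p+1).$$

*Proof.* Otherwise there are such pairs $(P_j,u^{(j)})$ with $\lambda_j:=\|P_j\|\to\infty$. Along a subsequence, $P_j/\lambda_j\to Q\ne0$ and $u^{(j)}(t_i)\to z_i$, where $z_0>\dots>z_{p+1}$.

Let $A$ be a compact interval without zeros of $Q$. For large $j$ and almost all $t$ with $u^{(j)}(t)\in A$, the derivative $\dot u^{(j)}(t)$ has the sign of $-Q$ on $A$. Its modulus is at least $c_A\lambda_j$ for some $c_A>0$.

If $Q$ were negative on a nondegenerate compact subinterval of $(z_{p+1},z_0)$, then $u^{(j)}$ could not cross that subinterval downwards. But it does for large $j$. Hence $Q\ge0$ on $[z_{p+1},z_0]$.

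Now suppose that $Q>0$ on $[z_i,z_{i-1}]$. Choose $A$ with $Q>0$ on $A$ and with this interval in its interior. For large $j$, both $u^{(j)}(t_{i-1})$ and $u^{(j)}(t_i)$ are interior points of $A$. Since $u^{(j)}$ cannot move upwards within $A$, it stays in $A$ on $[t_{i-1},t_i]$. Then $2B\ge c_A\lambda_j(t_i-t_{i-1})$, which fails for large $j$.

Thus each of the $p+1$ intervals $[z_i,z_{i-1}]$ contains a zero of $Q$. A zero shared by two of them is an interior minimum, so it is at least double. Counted with multiplicity, $Q$ has at least $p+1$ zeros. This contradicts $Q\neq0$. ∎

### B. Proof of Proposition III.4

Below, $C$ denotes constants with the dependence stated in the proposition. It suffices to prove

$$|\hat f^{(j)}-f^{(j)}|\le C\,\mathcal E R^{1-j}\quad\text{on }U,\qquad j=1,2.\tag{11}$$

Indeed, for small $c$ this implies (8), and then (9) gives the claim. The proof of (11) does not use the sign of $f''$. By time reversal we may therefore assume decreasing samples.

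We rescale by

$$\bar u:=\frac{u-u_0}\Delta,\qquad\bar q:=\frac{q-ku_0-C_0}\Delta,\qquad\bar f(z):=\frac{f(u_0+\Delta z)-C_0}\Delta,$$

where the constant $C_0$ makes $\bar q(t_0)=0$. These functions solve (5) with noise $\nu/\Delta$ and amplitude $\bar\epsilon:=\epsilon/\Delta$. We have $|\bar u|\le1$. By (10), $\bar\epsilon\le K$, and consecutive samples of $\bar u$ differ by at least $1/K$.

The function $\bar f^{(p)}$ is Lipschitz with constant $M\Delta^p$ on the rescaled interval $U$. Let $Q\in\mathcal P_p$ be the Taylor polynomial of $\bar f$ at $0$. We count $(\bar f-Q)(\bar u)$ as part of the noise. Then $(\bar u,\bar q)$ solves (5) with objective $Q$ and noise bounded by

$$\delta:=N/\Delta+M\Delta^p\le2^p\mathcal E,$$

where we used $\Delta\le2R$. Choose $c$ so small that $\delta\le1$. By (5), $\bar q$ and $\dot{\bar u}+sQ(\bar u)$ are bounded by $C$. Lemma A.3 then gives $\|Q\|\le C$.

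For small $c$, Gronwall's inequality now shows that the noise-free solution $u_Q$ of the rescaled system exists on $J$ and satisfies $|u_Q-\bar u|\le C\delta$. After decreasing $c$ again, both $\Phi(Q)$ and the vector $\bar{\mathbf z}$ of samples of $\bar u$ lie in the compact convex set

$$\mathcal K:=\Big\{\mathbf z:\ z_{i-1}-z_i\ge\frac1{2K}\ \ (1\le i\le p+1),\ \ z_{p+1}\ge-2\Big\},\qquad z_0:=0.$$

Step 3 of the proof of Proposition III.2 holds for every $\bar\epsilon\ge0$. By the implicit function theorem and uniqueness, $\Phi^{-1}(\mathbf z)$ is smooth jointly in $(\bar\epsilon,\mathbf z)$. It is therefore Lipschitz on $\mathcal K$, uniformly for $\bar\epsilon\in[0,K]$. Hence $\hat P:=\Phi^{-1}(\bar{\mathbf z})$ satisfies

$$\|\hat P-Q\|\le C\delta.$$

By uniqueness, $\hat P$ is the rescaled fit $\hat f$, up to an additive constant.

If $u_0+\Delta z\in U$, then $|z|\le\Lambda:=4R/\Delta$, and $\Lambda\ge2$. For $j=1,2$, Taylor's theorem gives

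$$|(\hat P-\bar f)^{(j)}(z)|\le C\delta\Lambda^{p-j}+M\Delta^p\Lambda^{p+1-j}\le C\,\mathcal E\Lambda^{1-j}.$$

Undoing the rescaling multiplies the $j$-th derivative by $\Delta^{1-j}$. This yields (11). ∎
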